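# The Round Complexity of Black-Box Reweighting for Synthetic Census Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Dwork, Greenewald, and Raghavan generate synthetic census microdata one block at a time, sampling households that add up exactly to each block's published totals. The resulting statewide frequencies can be biased. They reduce the bias by reweighting household types and sampling again, and they leave open how much more such adjustments can achieve.

We determine the worst-case number of rounds of adjustment needed for a fixed accuracy when the sampler is exact and is used as a black box. Suppose that blocks have $m$ households, with $m$ even. Allow up to $\nu\ge m^{13}$ household types and $Q\ge\nu$ sampler calls per round. We construct states on which every scheme that reweights the reported household types stays at total variation distance at least $1-\delta$ from the truth for $\Omega(\delta^2m\log\nu/\log Q)$ rounds, with probability at least $1-\delta$. This holds even if every call uses different weights. Conversely, $O(1+m\log\nu/(\varepsilon\log Q))$ rounds reach distance $\varepsilon$, provided that $Q$ is a sufficiently large polynomial and there are at least $2/\varepsilon$ times as many blocks as types. For fixed $\varepsilon$ and sufficiently large polynomial $\nu$ and $Q$, the answer is therefore $\Theta(m)$ rounds.

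## 1 Introduction

Research on census disclosure avoidance needs household-level records, and the real ones are confidential. Dwork, Greenewald, and Raghavan (2024) build a substitute from public data. For each census block, they draw households from a statewide distribution, conditioned on the draw adding up to the block's published totals. Most of their paper concerns how to sample from this conditional distribution.

Their goal, however, is a dataset that is representative of the whole state, and their Example 1 shows that even an exact sampler can miss it. They therefore add a correction. After one run over the state, they multiply the weight of each reported household type by a smoothed ratio of its target frequency to its observed frequency, and then they run the sampler again. In Alabama this lowers the total variation distance from 0.126 to 0.091. They suggest that more adjustments might lower it further.

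A statewide run takes them weeks of CPU time, but it parallelizes well. Successive adjustments do not, since each waits for the output of the last. This raises a question: could a better update rule, or many runs with different weights carried out side by side, remove the bias in a few rounds?

We show that in the worst case the answer is no for any scheme that learns about the blocks only through the sampler. We give the scheme an exact sampler, exact target frequencies, and unlimited computation. With blocks of $m$ households, at most $\nu\ge m^{13}$ types, and $Q\ge\nu$ calls per round, we prove the following.

- **A lower bound for arbitrary parallel calls (Theorem 1).** On suitable states, the error stays close to 1 for $\Omega(m\log\nu/\log Q)$ rounds. As in the original correction, weights are placed on reported types, which are coarser than the types that the sampler uses internally.
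- **A lower bound without coarsening (Theorem 2).** If each round uses one weight vector for the whole state, the same bound holds even when every type can be observed and reweighted separately.
- **A matching upper bound (Theorem 9).** One weight vector per round reaches any fixed accuracy in $O(1+m\log\nu/\log Q)$ rounds, if $Q$ is a sufficiently large polynomial and blocks sufficiently outnumber types.

Thus reweighting can remove the bias, but parallelism helps only logarithmically. Cutting the number of rounds to $m^{1-a}$ requires $\nu^{\Omega(m^a)}$ calls per round.

At a technical level, we arrange the solutions of a block in hidden levels so that each round uncovers only one. The difficulty is to fit $\Omega(m)$ levels into a block of $m$ households, because the log-weight of a single random solution typically fluctuates on the scale $\sqrt m$. We make each level a random code and compare the codes as wholes. We also let shallow levels imitate deep ones in a few freely chosen positions. Code size and free positions are paid for from one budget, and consecutive levels need to differ in this budget by only $O(\log Q/\log\nu)$ units.

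**Organization of the paper.** Section 2 defines the model, and Section 3 reviews related work. Section 4 presents the two lower bounds. Section 5 gives the algorithm. Section 6 explains what the results do and do not imply. All proofs are in the appendix.

## 2 Problem Formulation

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\mathbf x[i]$ for the $i$th entry of $\mathbf x$. Logarithms are natural unless a base is shown. For probability vectors $p$ and $q$, we use
$$d_{\mathrm{TV}}(p,q)=\tfrac12\|p-q\|_1=\max_{\mathbf 0\preceq\mathbf u\preceq\mathbf 1}\ \mathbf u\cdot(p-q).$$

### 2.1 States and the block sampler

We follow Dwork et al., taking all blocks to have the same size. A *state* has $n$ distinct household *types* $\mathbf v_1,\dots,\mathbf v_n\in\mathbb Z_{\ge0}^d$, which form the columns of a matrix $\mathbf V$. One attribute equals 1 on every type and so counts households.

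There are $B$ blocks. Block $b$ has true contents $\mathbf x_b^*\in\mathbb Z_{\ge0}^n$ with $\|\mathbf x_b^*\|_1=m$. Its *totals* are $\mathbf c_b=\mathbf V\mathbf x_b^*$, and its set of *solutions* is
$$\mathcal X_b=\{\mathbf x\in\mathbb Z_{\ge0}^n:\mathbf V\mathbf x=\mathbf c_b\}.$$
The household distribution is the exact statewide frequency $\mathcal D(i)=\frac1{mB}\sum_b\mathbf x_b^*[i]$. We assume that it is positive for every $i$.

Synthetic records contain only some of the attributes. The projection $\ell_i$ of $\mathbf v_i$ onto these attributes is its *reported type*, and $\mathcal L$ is the set of reported types. For a solution $\mathbf x$, let $\ell(\mathbf x)$ be the probability vector on $\mathcal L$ giving the frequencies of the reported types in $\mathbf x$. The *target* is $p=\frac1B\sum_b\ell(\mathbf x_b^*)$.

Given weights $w:\mathcal L\to\mathbb R_{>0}$, the sampler for block $b$ draws $\mathbf x\in\mathcal X_b$ with probability
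$$\pi_b^w(\mathbf x)\ \propto\ \binom m{\mathbf x}\prod_{i=1}^n\bigl(\mathcal D(i)\,w(\ell_i)\bigr)^{\mathbf x[i]}.\tag{1}$$
The first run of Dwork et al. uses $w\equiv1$. Their correction uses $w(\ell)=(p_\ell+\lambda)/(\hat q_\ell+\lambda)$, where $\hat q$ is the frequency vector of the first run and $\lambda$ is a smoothing parameter.

### 2.2 Formal problem definition

**Definition 1 (Reweighting scheme).** A *reweighting scheme* is a randomized procedure that is given $m,n,B,\mathcal L$, and $p$.

- In each round it makes at most $Q$ *calls* $(b,w)$, chosen using the answers from earlier rounds.
- The *answer* to a call is $\ell(\mathbf x)$ for an independent draw $\mathbf x\sim\pi_b^w$.
- At the end, it selects for each block one answer that it received for that block.

Its *error* is $d_{\mathrm{TV}}(p,\hat q)$, where $\hat q$ is the average of the selected answers. The error is 1 if some block was never called. The scheme is *statewide* if all calls in a round use the same $w$.

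The definition covers repeating the correction above with any damping or smoothing. It covers Newton-type updates based on sampled frequencies and covariances, as well as selecting the best combination of many samples. Weights may be arbitrarily large or small.

The scheme does not read $\mathbf V$ or the totals. An unconditional lower bound needs a restriction of this kind, since a procedure that reads them can enumerate all solutions without calling the sampler. Note also that the true dataset has error 0. None of the error below comes from inconsistent data.

## 3 Related work

**Calibrating synthetic data.** Adjusting weights to match target frequencies goes back to iterative proportional fitting (Deming and Stephan, 1940). The correction of Dwork et al. draws on Wang et al. (2023). With exact expected frequencies, no smoothing, and the ratio raised to the power $1/m$, it becomes generalized iterative scaling (Darroch and Ratcliff, 1972). Singh and Vishnoi (2014) compute maximum-entropy weights with polynomially many calls to a counting oracle. These works supply algorithms. We ask how much adaptivity any sampling-based algorithm needs.

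**Parallel optimization.** Matching $p$ in expectation amounts to making the gradient of a convex function of $\log w$ small, and that function is $m$-smooth in the $\ell_\infty$ norm. The closest lower bound we know is due to Diakonikolas and Guzmán (2020), extending Nemirovski (1994). For general smooth convex functions on the $\ell_\infty$ ball in high dimension $d$, they show that $\Omega(1/(\varepsilon\log d))$ parallel rounds are needed.

That result does not imply ours. Our functions form a much smaller class, namely log-partition functions of multisets of size $m$, and our oracle returns actual solutions. We do borrow the standard outline of revealing one hidden level per round. Hidden random partitions were used for this purpose by Karp, Upfal, and Wigderson (1988) and by Balkanski and Singer (2018). Klein and Young (2015) prove iteration lower bounds for sequential algorithms that use a linear optimization oracle.

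**Parallel sampling and counting.** Anari, Gao, and Rubinstein (2024) and Kou and Wang (2026) use random codes to prove round lower bounds for sampling from counting oracles and score oracles, respectively. Their bounds are roughly the cube root of the dimension. Harris et al. (2026) show that a Gibbs partition ratio can be estimated from samples with no adaptivity and near-optimal sample complexity. Our results show that calibration behaves differently. Thinning a solution set with a pairwise independent hash is a classical device (Valiant and Vazirani, 1986), applied to weighted sums by Ermon et al. (2013).

**Sample-and-solve algorithms.** Our upper bound adapts the iterative reweighting method of Clarkson (1995), in the form that Assadi (2024) uses for approximate matching. We include it to show that the lower bounds are tight, and we do not claim the method as new.

## 4 Lower Bounds for Reweighting

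Throughout this section, $\delta\in(0,1)$ and $m$ is even. The integers $\nu,Q,R,r$ satisfy $\nu\ge m^{13}$, $Q\ge\nu$, $R\ge1$, and
$$1\le r\le10^{-4}\,\delta^2\,\frac{m\log\nu}{\log Q}.\tag{2}$$
In particular, $m\ge10^4/\delta^2$.

**Theorem 1.** *There is a distribution over states with block size $m$, with $n\le\nu$ types, with $B=Rn$ blocks, and with uniform $\mathcal D$, on which the following holds. Every reweighting scheme with $r$ rounds and $Q$ calls per round has error at least $1-\delta$ with probability at least $1-\delta$.*

**Theorem 2.** *For statewide schemes, the conclusion of Theorem 1 also holds for a distribution over states in which distinct types have distinct reported types.*

The probabilities are over the state, the sampler, and the scheme. By averaging, each scheme fails with this probability on some fixed state.

**Preliminaries.** It is easier to describe our constructions without writing out $\mathbf V$.

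**Definition 2 (Card system).** A *card system* consists of:

- $m/2$ disjoint finite sets of *cards*, called *slots*;
- a *label* for each card;
- homogeneous linear equations, with integer coefficients, in the counts of the cards.

A *hand* is a choice of one card from each slot whose count vector satisfies the equations. A nonempty family of pairwise disjoint hands is designated as *planted*.

**Lemma 3.** *For every card system and every $R\ge1$, there is a state with block size $m$, two types per card, $B=Rn$ blocks, and uniform $\mathcal D$, with the following properties.*

1. *Each label corresponds to two reported types. They have equal mass under $p$, and their total mass is the fraction of cards with that label. If all cards have distinct labels, then distinct types have distinct reported types.*
2. *Each card outside the planted hands accounts for $2R$ "filler" blocks. These have unique solutions, and their answers depend only on the card's label.*
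3. *All other blocks are "main" blocks with identical totals. A call to a main block with weights $w$ draws a hand with probability proportional to the product of $\omega(\lambda)$ over the labels $\lambda$ of its cards, where $\omega>0$ is determined by $w$. The answer consists of the two reported types of each of these labels.*

The planted hands are the true contents of the main blocks. Filler blocks serve only to make $\mathcal D$ uniform.

### 4.1 The layered state

#### 4.1.1 Defining the layered state

Set
$$\mu=\tfrac m2-1,\qquad K=\lfloor\nu^{1/13}\rfloor,\qquad N=K^8,\qquad g=\lceil\log_KQ\rceil+8,$$
$$T=\lceil4r/\delta\rceil,\qquad F=gT,\qquad\beta_j=g(T+1-j)\quad(j\in[T]).$$
There will be $T$ levels, and $\beta_j$ is the budget of level $j$.

We have $K\ge m$ and $Q\ge K^{13}$, and also $\log\nu\le26\log K$. Hence $21\le g\le2\log_KQ\le52\log Q/\log\nu$. Since $T\le5r/\delta$, inequality (2) gives
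$$F\le\delta m/32.\tag{3}$$

**Classes and patterns.** The slots are $0,1,\dots,\mu$. For each $i\in[\mu]$, independently partition the set of *symbols* $[NT]$ uniformly at random into *classes* $S_{i,1},\dots,S_{i,T}$ of size $N$.

Let $\mathcal Y_{j,f}$ be the set of *patterns* $\mathbf y\in\prod_{i=1}^\mu(S_{i,j}\cup\{\star\})$ with exactly $f$ stars. A star marks a position in which any symbol may appear. We have $|\mathcal Y_{j,f}|=\binom\mu fN^{\mu-f}$.

**Codes.** For $0\le f\le\beta_j$, let
$$M_{j,f}=|\mathcal Y_{j,f}|/K^{\beta_j-f},\qquad\rho_{j,f}=1/M_{j,f}.$$
By (3), $M_{j,f}$ is an integer. For $a\in S_{i,j}$, choose independent uniform hash values $h(i,a,f)\in\{0,\dots,M_{j,f}-1\}$. Define
$$\mathcal C_{j,f}=\Bigl\{\mathbf y\in\mathcal Y_{j,f}:\sum_{i:\,\mathbf y[i]\ne\star}h(i,\mathbf y[i],f)\equiv0\pmod{M_{j,f}}\Bigr\}.$$
This code has expected size $K^{\beta_j-f}$, so each star costs a factor of $K$.

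**Planted patterns.** For each $j$, repeat the following independently $K^2$ times. Put each $S_{i,j}$ in an independent uniformly random order, and form $N$ patterns, the $k$th of which takes the $k$th symbol from every slot. Let $\mathcal G_j$ be the resulting list of $K^{10}$ patterns. Each entry is uniform on $\mathcal Y_{j,0}$, and each symbol of $S_{i,j}$ occurs exactly $K^2$ times in position $i$.

**Cards.** All cards in slot 0 have label 0. The cards are as follows.

- For $i\in[\mu]$ and $a\in[NT]$, slot $i$ has *bound cards* $(i,a,f)$ with *tags* $0\le f\le F$, and one *free card* $(i,a,\star)$. All of them have label $(i,a)$.
- Slot 0 has *headers* $(j,f,\kappa)$ for $j\in[T]$, $0\le f\le\beta_j$, and $0\le\kappa\le\mu$.
- Each entry $\mathbf y$ of each list $\mathcal G_j$ has its own *private card* in every slot. Its card in slot $i\ge1$ has label $(i,\mathbf y[i])$. These cards form a planted hand.

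**Equations.** Write $\#$ for the number of chosen cards of a given kind.

- **(E1)** For $j\in[T]$ and $0\le f\le F$, the number of bound cards with tag $f$ and a symbol of class $j$ is $(\mu-f)\sum_\kappa\#(j,f,\kappa)$. The sum is empty if $f>\beta_j$.
- **(E2)** For $f\le\beta_j$, the hash values of those bound cards sum to $M_{j,f}\sum_\kappa\kappa\,\#(j,f,\kappa)$.
- **(E3)** The private cards belonging to one list entry all have the same count.

The *layered state* is obtained from this card system by Lemma 3.

#### 4.1.2 Properties of the layered state

The *data of level $j$* are the classes $S_{i,j}$, the hash values of their symbols, and the list $\mathcal G_j$. Given label weights $\omega$, define the weight of a pattern by
$$W(\mathbf y)=\prod_{i:\,\mathbf y[i]\ne\star}\omega(i,\mathbf y[i])\ \prod_{i:\,\mathbf y[i]=\star}\ \sum_{a\in[NT]}\omega(i,a).\tag{4}$$

**Lemma 4.** *The layered state has the following properties.*

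1. *A call to a main block picks a pattern from the codes $\mathcal C_{j,f}$ and the lists $\mathcal G_j$, counted with multiplicity, with probability proportional to $W$. It then fills each starred slot $i$ with a symbol drawn in proportion to $\omega(i,\cdot)$. We call $j$ the* level *of the draw.*
2. *Given the classes, $\mathcal C_{j,f}$ contains the elements of $\mathcal Y_{j,f}$ pairwise independently, each with probability $\rho_{j,f}$.*
3. *The scheme's input and the answers of the filler blocks do not depend on the random choices.*
4. *We have $n\le\nu$. Filler blocks make up at most a $1/K$ fraction of the blocks. All labels $(i,a)$ have equal mass under $p$, and label 0 has mass at most $2/m$.*

An answer of level at most $r$ has at most $F$ symbols from classes beyond $r$, while those classes carry most of the mass of $p$. It therefore suffices to show that deep levels are not drawn early.

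#### 4.1.3 Each round reveals at most one level

Suppose that the scheme knows everything about the levels below $j$. It still cannot tell class $j$ from a deeper class $j'$. So, in each slot, all but a few symbols of class $j'$ can be matched to symbols of class $j$ that are at least as heavy.

**Lemma 5.** *Split $2N$ weighted items uniformly at random into sets $S$ and $S'$ of size $N$, and let $1\le\Delta\le N$. With probability at least $1-e^{-\Delta^2/(2N)}$, there is an injection into $S$, defined on $S'$ minus its $\Delta$ heaviest items, that never decreases weight.*

Call the unmatched symbols *exceptional*. A pattern of level $j'$ can be imitated at level $j$ by replacing its exceptional symbols with stars and matching the rest. Its code is too small to be likely to contain a pattern with more exceptional symbols than level $j$ can afford.

The imitation need not be a codeword. The next lemma shows that a comparison of densities is enough, however uneven the weights are.

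**Lemma 6.** *Let $\mathcal Y$ and $\mathcal Y'$ be nonempty finite sets with positive weights $W$. Suppose that some map $\mathcal Y'\to\mathcal Y$ is at most $A$-to-one and never decreases weight. Let $\mathcal C\subseteq\mathcal Y$ contain elements pairwise independently with probability $\rho$. Let $\mathcal C'$ be an independent random multiset on $\mathcal Y'$ in which every element has expected multiplicity at most $\rho'$. Then, with $0/0=0$,*
$$\mathbb E\left[\frac{W(\mathcal C')}{W(\mathcal C)+W(\mathcal C')}\right]\le\frac{6A\rho'}{\rho}\,(1+\log|\mathcal Y'|).$$

Together, these give the main estimate.

**Lemma 7.** *Let $j\in[T]$. Suppose that $w$ is determined by the data of levels $1,\dots,j-1$ and by randomness independent of the state. Then a call to a main block with weights $w$ draws a level greater than $j$ with probability at most $K^{6-g}$, averaged over the state.*

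We chose $g$ so that this estimate survives a union bound over all $rQ$ calls. Appendix B proves these lemmas and deduces Theorem 1.

### 4.2 The clustered state

The layered state uses coarsening, since a bound card and a free card can have the same label. For statewide schemes, a simpler construction avoids this.

In this subsection, set $\mu=m/2$ and $N=\lfloor\nu/m^2\rfloor$. There are $\mu$ slots and $\mu$ *clusters*. Slot $i$ has a card $(j,i,a)$ for each cluster $j\in[\mu]$ and each $a\in[N]$. Every card has its own label.

Independently for each cluster $j$, choose a uniform length $h_j\in[\mu]$ and uniform permutations $\sigma_{j,1},\dots,\sigma_{j,\mu}$ of $[N]$. The equations are
$$\sum_a\#(j,i,a)=\sum_a\#(j,i+1,a)\qquad(i<\mu),$$
$$\#(j,i,\sigma_{j,i}(z))=\#(j,i+1,\sigma_{j,i+1}(z))\qquad(i<h_j,\ z\in[N]).$$
A hand therefore lies in one cluster. Its first $h_j$ cards determine one another, and the rest are unrestricted.

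We plant the hands $\{(j,i,\sigma_{j,i}(z)):i\in[\mu]\}$ for all $j$ and $z$. They partition the cards, so there are no filler blocks. Lemma 3 gives a state with $n=m^2N/2\le\nu$ and uniform $p$.

Let $Z_j$ be the total weight of the hands in cluster $j$. To see several clusters in one round, a statewide scheme must make their weights comparable. The hidden lengths prevent this.

**Lemma 8.** *Let $g=\lceil8\log Q/\log\nu\rceil$. For any fixed weights and any fixed $Z>0$,*
$$\Pr\bigl[Q^{-2}Z<Z_j\le Z\bigr]\le g/\mu+\mu/Q^2.$$

It follows that a round uncovers $O(g)$ clusters on average. Appendix C makes this precise and proves Theorem 2.

## 5 An Algorithm That Meets the Lower Bound

The algorithm first asks whether the samples it has can be combined into a representative dataset. If they cannot, linear programming duality gives a direction in which they all fall short. Having many samples then justifies a long step in that direction.

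**Algorithm 1.** Start with $w\equiv1$ and repeat the following steps.

1. Call each block $\lfloor Q/B\rfloor$ times with weights $w$. Let $\mathcal H_b$ be the convex hull of these answers for block $b$, and let $\mathcal H=\frac1B\sum_b\mathcal H_b$.
2. If some $q\in\mathcal H$ has $d_{\mathrm{TV}}(p,q)\le\varepsilon$, round it to one answer per block as in Appendix D, and stop.
3. Otherwise, find $\mathbf u\in[0,1]^{\mathcal L}$ with $\mathbf u\cdot p-\max_{q\in\mathcal H}\mathbf u\cdot q>\varepsilon$. Multiply each $w(\ell)$ by $Q^{\mathbf u[\ell]/(4m)}$.

**Theorem 9.** *Let $\varepsilon\in(0,1)$ and $Q\ge(4Bmn/\varepsilon)^8$. On every state, with probability at least $1-1/Q$, Algorithm 1 stops within*
$$1+\frac{8m\log n}{\varepsilon\log Q}$$
*rounds and has error at most $\varepsilon+|\mathcal L|/B$.*

**Corollary 1.** *Fix $\varepsilon\in(0,1/2)$. Let $m$ be even and sufficiently large, and let $\nu\ge m^{13}$ and $Q\ge\nu^{32}$. Consider states with block size $m$, with $n\le\nu$, and with $2n/\varepsilon\le B\le\nu^2$. The worst-case number of rounds needed to reach error at most $\varepsilon$ with probability at least $1/2$ is*
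$$\Theta_\varepsilon\!\left(1+\frac{m\log\nu}{\log Q}\right),$$
*both for general schemes and for statewide schemes.*

Giving each call its own weights thus improves the worst case by at most a constant factor in this range.

## 6 Discussion and Limitations

An efficient block sampler does not by itself give a way to reach representative data in few rounds. The unweighted sampler can be $\Theta(m\log n)$ nats away from the truth in each block, and in the worst case a round of $Q$ calls recovers only $O(\log Q)$ of them. A general guarantee with fewer rounds must assume more about the blocks or use them in some other way, for example by reading their totals.

Our bounds are asymptotic and worst-case. The hard states have many attributes, and some attribute values in the layered state have $O(m\log\nu)$ bits. We have not optimized constants or exponents. The results make no prediction about the number of rounds needed for actual Census data. They also concern the exact distribution (1), and not the Markov chains that approximate it.

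Two questions remain open. First, Theorem 1 allows different weights in every call but uses coarse reported types, while Theorem 2 exposes every type but allows one weight vector per round. We do not know whether a linear lower bound holds when both freedoms are granted at once. Second, our bounds match for fixed accuracy, but we do not know whether the factor $1/\varepsilon$ in Theorem 9 is necessary.

---

**Organization of the appendix.** Appendix A turns card systems into states. Appendices B and C analyze the layered and clustered states. Appendix D analyzes Algorithm 1.

## A Encoding Details

*Proof of Lemma 3.* Number the labels $1,\dots,\Lambda$, and write $\lambda(z)$ for the label of card $z$. Create two types $z^+$ and $z^-$ for each card $z$, with the following nonnegative integer attributes.

- **(a)** A count attribute equal to 1 on every type.
- **(b)** For each card $z$, an attribute equal to 2 on $z^+$, to 0 on $z^-$, and to 1 elsewhere.
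- **(c)** For each slot, the indicator that the underlying card lies in that slot.
- **(d)** For each equation $\sum_z\alpha_z\#z=0$, an attribute equal to $C+\alpha_z$ on both $z^+$ and $z^-$, where $C=\max_z|\alpha_z|$.
- **(e)** An attribute equal to $\Lambda\pm\lambda(z)$ on $z^\pm$. This is the only reported attribute.

The types are distinct by (b).

To *double* a hand, take $z^+$ and $z^-$ for each of its cards. Every doubled hand has total $m$ in (a), $m$ in each (b), 2 in each (c), $Cm$ in each (d), and $\Lambda m$ in (e).

Conversely, suppose that $\mathbf x$ has these totals. Attributes (a) and (b) give $\mathbf x[z^+]=\mathbf x[z^-]$ for every $z$. Attribute (c) then selects one card per slot, and (d) enforces the equations. So the solutions are exactly the doubled hands.

Let each doubled planted hand be the true contents of $Rm$ main blocks. For each type $z^\pm$ whose card is in no planted hand, add $R$ filler blocks consisting of $m$ copies of that type. The attribute (b) belonging to $z$ has total $2m$ or 0 in such a block, which forces its solution.

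Every type now occurs exactly $Rm$ times. Hence $\mathcal D$ is uniform and $B=Rn$, and properties 1 and 2 follow.

A doubled hand contains $m$ distinct types. In (1), its multinomial coefficient is therefore $m!$ and its product of $\mathcal D$-values is $n^{-m}$. Property 3 follows with $\omega(\lambda)=w(\Lambda+\lambda)\,w(\Lambda-\lambda)$. ∎

## B Omitted Proofs and Details from Section 4.1

### B.1 Structure of the layered state

*Proof of Lemma 4.* If slot 0 holds a private card, then (E3) forces the corresponding planted hand, which satisfies all the equations.

Otherwise slot 0 holds a header $(j,f,\kappa)$, and (E3) excludes all private cards. By (E1), the hand has exactly $\mu-f$ bound cards, all with tag $f$ and class $j$. Its other $f$ cards are free. The bound cards define a pattern in $\mathcal Y_{j,f}$, and (E2) says that its hash sum is $\kappa M_{j,f}$.

The hash sum lies in $[0,\mu M_{j,f})$. So a suitable $\kappa$ exists exactly when the pattern is in $\mathcal C_{j,f}$, and it is then unique. The free cards are unrestricted. Summing over them, and cancelling the common factor $\omega(0)$, gives (4) and property 1.

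Two distinct patterns in $\mathcal Y_{j,f}$ use distinct sets of bound cards of the same positive size. Each therefore uses a hash value that the other does not. Their hash sums are independent and uniform modulo $M_{j,f}$, which proves property 2.

Every label $(i,a)$ appears on exactly $K^2+F+2$ cards. Label 0 appears on $TNK^2$ private cards and on a fixed number of headers. The cards outside the planted hands are the bound cards, free cards, and headers. Their names and labels are also fixed. Listing the blocks in a fixed order gives property 3.

There are at most $T(F+1)(\mu+1)\le TN(F+2)$ headers. So label 0 appears on at most $TN(K^2+F+2)$ cards, and its mass is at most $1/(\mu+1)=2/m$.

Finally, there are $(\mu+1)TNK^2$ private cards and at most $(\mu+1)TN(F+2)\le(\mu+1)TNK$ others. The filler fraction is thus at most $1/K$, and
$$n\le2(\mu+1)TN(K^2+K)\le2K^{12}\le\nu.\qquad∎$$

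### B.2 Two comparison lemmas

*Proof of Lemma 5.* List the items by decreasing weight, breaking ties in a fixed way. Consider the walk that steps $+1$ at items of $S'$ and $-1$ at items of $S$. By the reflection principle, it reaches $\Delta$ with probability
$$\frac{\binom{2N}{N+\Delta}}{\binom{2N}N}=\prod_{i=1}^\Delta\Bigl(1-\frac\Delta{N+i}\Bigr)\le e^{-\Delta^2/(2N)}.$$
If it does not, then for every $k>\Delta$ the $(k-\Delta)$th item of $S$ precedes the $k$th item of $S'$. Map the latter to the former. ∎

*Proof of Lemma 6.* List $\mathcal Y'$ as $\mathbf y_1,\mathbf y_2,\dots$ by decreasing weight. Let $X_k$ be the number of elements of $\mathcal C$ with weight at least $W(\mathbf y_k)$.

The images of $\mathbf y_1,\dots,\mathbf y_k$ include at least $k/A$ distinct elements of at least that weight. Hence $\xi_k:=\mathbb EX_k\ge\rho k/A$. Pairwise independence gives $\operatorname{Var}X_k\le\xi_k$, so Chebyshev's inequality yields
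$$\mathbb E\frac1{1+X_k}\le\Pr[X_k\le\xi_k/2]+\frac2{\xi_k}\le\frac6{\xi_k}\le\frac{6A}{\rho k}.$$

If $\mathbf y_k$ occurs in $\mathcal C'$, then $W(\mathcal C)+W(\mathcal C')\ge(1+X_k)W(\mathbf y_k)$. Each occurrence therefore contributes at most $1/(1+X_k)$ to the ratio. By independence, the expected ratio is at most $\sum_k6A\rho'/(\rho k)$. Bounding the harmonic sum proves the lemma. ∎

### B.3 Proof of Lemma 7

Condition on the data of the levels below $j$ and on $w$. In each slot, the remaining symbols are still partitioned uniformly among the classes $j,\dots,T$.

**Matching symbols.** Put $\Delta=K^5$. For each $i\in[\mu]$ and $j'>j$, condition on $S_{i,j}\cup S_{i,j'}$ and apply Lemma 5 with weights $\omega(i,\cdot)$. There are at most $K^2$ pairs $(i,j')$, and each fails with probability at most $e^{-K^2/2}\le K^{-g}$. So, except with probability $K^{2-g}$, all the injections
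$$\varphi_{i,j'}:S_{i,j'}\setminus E_{i,j'}\to S_{i,j}$$
exist, where $E_{i,j'}$ consists of the $\Delta$ exceptional symbols.

Now condition on classes for which this holds. The codes and lists of different levels are then independent.

Fix a collection $\mathcal C'$ of level $j'>j$. It is either a code $\mathcal C_{j',f}$ or the list $\mathcal G_{j'}$, and in the latter case we set $f=0$. In both cases, every element of $\mathcal Y_{j',f}$ has expected multiplicity at most $\rho_{j',f}$. For the list, this uses $K^{10}\le K^g\le K^{\beta_{j'}}$.

We bound the probability of drawing from $\mathcal C'$ according to the number $e$ of exceptional symbols in the pattern.

**Patterns with too many exceptional symbols.** Let $e_0=\beta_j-f+1$. The fraction of $\mathcal Y_{j',f}$ with at least $e_0$ exceptional symbols is at most
$$(\mu\Delta/N)^{e_0}\le K^{-e_0}.$$
The expected number of such patterns in $\mathcal C'$ is therefore at most
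$$K^{\beta_{j'}-f-e_0}=K^{\beta_{j'}-\beta_j-1}\le K^{-g}.$$
This also bounds the probability of drawing one.

**The remaining patterns.** Fix $0\le e\le\beta_j-f$, so that the code $\mathcal C_{j,f+e}$ is defined. Let $\mathcal Y'$ be the set of patterns in $\mathcal Y_{j',f}$ with exactly $e$ exceptional symbols.

Map $\mathcal Y'$ to $\mathcal Y_{j,f+e}$ as follows. Keep existing stars, replace each exceptional symbol by a star, and apply $\varphi_{i,j'}$ to every other symbol. By (4), this never decreases weight, since the factor for a star is at least the factor for any one symbol.

A preimage is determined by the positions and values of its $e$ exceptional symbols. So the map is at most $A$-to-one, with $A=(\mu\Delta)^e$.

We also have $|\mathcal Y_{j,f+e}|/|\mathcal Y_{j',f}|\le(\mu/N)^e$. Consequently,
$$\frac{A\,\rho_{j',f}}{\rho_{j,f+e}}\le(\mu\Delta)^e\,K^{\beta_{j'}-\beta_j+e}\Bigl(\frac\mu N\Bigr)^e\le K^{-g}\Bigl(\frac{K\mu^2\Delta}N\Bigr)^e\le K^{-g}.$$
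Moreover, $1+\log|\mathcal Y'|\le1+\mu\log(N+1)\le K^2$.

Apply Lemma 6 to $\mathcal C_{j,f+e}$ and the part of $\mathcal C'$ lying in $\mathcal Y'$. The other patterns available to the sampler only increase its normalizing constant. Hence this part of $\mathcal C'$ is drawn with probability at most $6K^{2-g}$.

**Summing the cases.** There are at most $T(F+2)\le K^2$ collections $\mathcal C'$, and at most $F+1\le K$ values of $e$ for each. The total probability is at most
$$K^{2-g}+K^2\bigl(K^{-g}+6K^{3-g}\bigr)\le K^{6-g}.\qquad∎$$

### B.4 Proof of Theorem 1

Fix a scheme. Define an *idealized run* in which each call to a main block in round $t$ is answered by the sampler conditioned on drawing a level at most $t$. This is well defined because $\mathcal G_1$ is nonempty.

By Lemma 4, the law of this answer depends only on $w$ and the data of levels $1,\dots,t$. In particular, filling a star does not use the classes. The scheme's input and the filler answers are fixed. By induction, the calls in round $t$ of the idealized run are therefore determined by the data of levels below $t$ and by randomness independent of the state.

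Couple the real and idealized runs so that they agree until a real call in some round $t$ draws a level above $t$. Apply Lemma 7 to each call of the idealized run. The runs differ with probability at most
$$rQ\,K^{6-g}\le Q\,K^{7-g}\le1/K\le\delta.$$

Suppose that they agree. Let $\mathcal O$ be the set of reported types whose label is $(i,a)$ with $a\in S_{i,j}$ for some $j>r$. By Lemma 4,
$$p(\mathcal O)\ge(1-r/T)(1-2/m)\ge1-\delta/4-2/m.$$

Every answer from a main block has level at most $r$. Only its starred slots can contribute to $\mathcal O$, and there are at most $F$ of them. Whichever answers the scheme selects, (3) and Lemma 4 give
$$\hat q(\mathcal O)\le2F/m+1/K\le\delta/16+1/m.$$
The error is at least $p(\mathcal O)-\hat q(\mathcal O)\ge1-5\delta/16-3/m\ge1-\delta$. ∎

## C Omitted Proofs and Details from Section 4.2

*Proof of Lemma 8.* Since $N\ge\sqrt\nu$, we have $N^g\ge Q^4$. Let $Z_j(h)$ be the value that $Z_j$ would take with length $h$. It is nonincreasing in $h$.

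Given $\sigma_{j,1},\dots,\sigma_{j,h}$, a hand that is valid for length $h$ remains valid for length $h+g\le\mu$ with probability $N^{-g}$. By Markov's inequality,
$$\Pr\bigl[Z_j(h+g)>Q^{-2}Z_j(h)\bigr]\le Q^2N^{-g}\le Q^{-2}.$$
Thus, except with probability $\mu/Q^2$, we have $Z_j(h+g)\le Q^{-2}Z_j(h)$ for all such $h$.

In that case, at most $g$ values of $h$ put $Z_j(h)$ in $(Q^{-2}Z,Z]$. The length $h_j$ is uniform and independent of the permutations, so the lemma follows. ∎

*Proof of Theorem 2.* For the weights of a given round, write $Z_{-j}=\sum_{j'\ne j}Z_{j'}$. Call cluster $j$ *dominant* if $Z_j>Z_{-j}$. At most one cluster is dominant in each round. So at most $r$ clusters are first drawn in a round in which they are dominant.

Fix $j$, and consider the run in which every call is conditioned to avoid cluster $j$. The scheme's input is fixed. Hence the weights and the values $Z_{-j}$ in this run are independent of $h_j$ and of the permutations of cluster $j$.

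Couple this run with the real run so that they agree until a real call draws cluster $j$. They then use the same weights up to and including the round in which this first happens.

Fix a round of the conditioned run. If $Z_j\le Q^{-2}Z_{-j}$, then $Q$ calls draw cluster $j$ with probability at most $1/Q$. By Lemma 8, the probability that $j$ is first drawn in this round without being dominant is therefore at most
$$\frac g\mu+\frac\mu{Q^2}+\frac1Q\le\frac{g+1}\mu.$$

Sum over clusters and rounds. Using (2), the expected number of clusters ever drawn is at most
$$r+r(g+1)\le\frac{11\,r\log Q}{\log\nu}\le\delta^2\mu.$$
By Markov's inequality, with probability at least $1-\delta$, at most $\delta\mu$ clusters are drawn. The output is supported on those clusters, and each has mass $1/\mu$ under $p$. The error is then at least $1-\delta$. ∎

## D Omitted Proofs and Details from Section 5

*Proof of Theorem 9.* If step 2 fails, the vector $\mathbf u$ in step 3 exists by the minimax theorem and the formula for $d_{\mathrm{TV}}$ in Section 2. Let
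$$r^*=1+\left\lfloor\frac{8m\log n}{\varepsilon\log Q}\right\rfloor\le1+\frac m\varepsilon.$$

**The samples meet every likely halfspace.** We use Sauer's lemma: a family of VC dimension $k$ cuts at most $(s+1)^k$ subsets from a set of $s$ points (Sauer, 1972). Halfspaces in $\mathbb R^{\mathcal L}$ have VC dimension at most $n+1$, and a block has at most $n^m$ possible answers. So halfspaces cut at most
$$(n^m+1)^{n+1}\le e^{2mn^2}\le\exp(Q^{1/4})$$
subsets from these answers.

Given the current weights, a fixed subset of probability at least $Q^{-1/2}$ is missed by all $\lfloor Q/B\rfloor$ samples with probability at most
$$\exp\bigl(-Q^{1/2}/(2B)\bigr)\le\exp(-2Q^{3/8}).$$
Take a union bound over the subsets and over the $Br^*\le Q^{1/8}$ pairs of a block and a round. The total failure probability is at most $Q^{1/8}\exp(-Q^{3/8})\le1/Q$.

From now on, assume that in each of the first $r^*$ rounds, and for each block, the samples meet every halfspace of probability at least $Q^{-1/2}$.

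**Each update makes progress.** Define
$$\Psi(w)=\frac1B\sum_b\log\frac1{\pi_b^w(\mathbf x_b^*)}\ \ge\ 0.$$
For $w\equiv1$, the normalizing constant in (1) is a probability and the multinomial coefficient is at least 1. Hence the initial value of $\Psi$ is at most
$$m\sum_i\mathcal D(i)\log\frac1{\mathcal D(i)}\le m\log n.$$

Consider an update from $w$ to $w'$. Let $\tau_b=\max_{q\in\mathcal H_b}\mathbf u\cdot q\in[0,1]$. No sample for block $b$ has $\mathbf u\cdot\ell(\mathbf x)>\tau_b$, so this event has probability less than $Q^{-1/2}$. Therefore
$$\mathbb E_{\pi_b^w}\bigl[Q^{\mathbf u\cdot\ell(\mathbf x)/4}\bigr]\le Q^{\tau_b/4}+Q^{-1/4}\le Q^{\tau_b/4}\bigl(1+Q^{-1/4}\bigr).$$

The update multiplies $\pi_b^w(\mathbf x)$ by $Q^{\mathbf u\cdot\ell(\mathbf x)/4}$ and divides it by this expectation. Since $\frac1B\sum_b\ell(\mathbf x_b^*)=p$,
$$\Psi(w')-\Psi(w)\le\frac{\log Q}4\Bigl(\frac1B\sum_b\tau_b-\mathbf u\cdot p\Bigr)+Q^{-1/4}\le-\frac\varepsilon4\log Q+\frac{\varepsilon^2}{16}\le-\frac\varepsilon8\log Q.$$
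As $\Psi\ge0$, there are fewer than $r^*$ updates. The algorithm thus stops by round $r^*$.

**Rounding.** Represent the point $q$ from step 2 by nonnegative coefficients on the answers. These satisfy $B$ equations saying that each block's coefficients sum to 1, and $|\mathcal L|$ equations fixing their average.

A basic feasible solution has at most $B+|\mathcal L|$ positive coefficients. Every block has at least one, so at most $|\mathcal L|$ blocks have more than one. Choose an answer with positive coefficient in each block. This moves $q$ by at most $|\mathcal L|/B$ in total variation distance. ∎

*Proof of Corollary 1.* For the upper bound, apply Theorem 9 with accuracy $\varepsilon/2$. For large $m$, we have $(8Bmn/\varepsilon)^8\le\nu^{32}\le Q$. Also $|\mathcal L|/B\le n/B\le\varepsilon/2$.

For the lower bound, apply Theorem 1 with $\delta=1/3$ and $R=\lceil2/\varepsilon\rceil\le\nu$. The resulting states satisfy $2n/\varepsilon\le B\le\nu^2$. Any scheme whose number of rounds satisfies (2) has error at least $2/3$ with probability at least $2/3$. Finally, every successful scheme needs at least one round. ∎
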